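# Approximation algorithms for the regularized spectral norm of real tensors and for polynomial optimization over unit spheres

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the maximization, over unit spheres, of the multilinear forms defined by the Kronecker powers of a real tensor. The optimal value per factor is the regularized spectral norm, which equals the usual spectral norm when the tensor is nonnegative. For fixed order $d$ and fixed $\varepsilon>0$, we give a deterministic polynomial-time algorithm that finds an $n^{-\varepsilon}$-bound approximation solution for every real tensor with dimensions at most $n$. No sign condition is needed, and the number of factors does not depend on $n$. Rounding the output gives $\Omega(n^{-\varepsilon})$-bound solutions for multi-homogeneous polynomials of fixed degree that are given as sums of products of nonnegative linear forms and positive semidefinite quadratic forms, the two kinds acting on different variables. The degree of the running time is doubly exponential in $d^2/\varepsilon$.

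**Keywords** Approximation algorithm, polynomial optimization, spectral norm, Kronecker power

**MSC** 15A69, 68W25, 90C26

## 1 Introduction

Let $\mathscr T=(t_{i_1\cdots i_d})$ be a real tensor of order $d\geqslant2$ and size $n_1\times\cdots\times n_d$. Its multilinear form and its *spectral norm* are

$$\mathscr T(x_1,\dots,x_d)=\sum t_{i_1\cdots i_d}(x_1)_{i_1}\cdots(x_d)_{i_d},\qquad \|\mathscr T\|=\max_{\|x_i\|=1}\mathscr T(x_1,\dots,x_d).$$

The *Kronecker product* of two tensors of order $d$ is the tensor of order $d$ determined by

$$(\mathscr S\otimes\mathscr T)(x_1\otimes y_1,\dots,x_d\otimes y_d)=\mathscr S(x_1,\dots,x_d)\,\mathscr T(y_1,\dots,y_d).$$

The *regularized spectral norm* is

$$\|\mathscr T\|_{\rm reg}=\sup_{N\geqslant1}\|\mathscr T^{\otimes N}\|^{1/N}=\lim_{N\to\infty}\|\mathscr T^{\otimes N}\|^{1/N}.$$

It equals $\|\mathscr T\|$ if $\mathscr T$ is nonnegative [16], but it can be larger in general [14,16].

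Zhang, Zhou, Caccetta and Alqahtani [15] studied the following two models with nonnegative coefficients:

$$\text{(P1)}\quad\max_{\|x\|=1}\mathscr A(x,\dots,x),\qquad\qquad\text{(P2)}\quad\max_{\|x\|=\|y\|=1}\sum b_{ijkl}x_ix_jy_ky_l,$$

where $x\in\mathbb R^n$ and $y\in\mathbb R^m$. We consider two extensions in which the coefficients may have either sign. The first is defined for every real tensor and has optimal value $\|\mathscr T\|_{\rm reg}$:

$$\text{(P3)}\quad\sup\ |\mathscr T^{\otimes N}(X_1,\dots,X_d)|^{1/N}\quad\text{s.t. } N\geqslant1,\ X_i\in(\mathbb R^{n_i})^{\otimes N},\ \|X_i\|=1.$$

The second is a polynomial optimization problem of degree $d=r+2s$ in unit vectors $x^1,\dots,x^a,y^1,\dots,y^b$:

$$\text{(P4)}\quad\max\ f=\sum_{k=1}^M\ \prod_{i=1}^r\langle u_{ki},x^{\alpha(i)}\rangle\prod_{j=1}^s\langle y^{\pi(j)},Q_{kj}\,y^{\pi(j)}\rangle .$$

The input of (P4) consists of the nonnegative vectors $u_{ki}$, the positive semidefinite matrices $Q_{kj}$, and the maps $\alpha$ and $\pi$ onto $\{1,\dots,a\}$ and $\{1,\dots,b\}$. The case $s=0$ contains (P1) and (P2) with nonnegative coefficients. Other cases are (P2) with positive semidefinite blocks $(b_{ijkl})_{k,l}$, and the maximization of $\|Ay\|_{2s}^{2s}$ for an arbitrary real matrix $A$.

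**Definition 1.1** [11,15] For a maximization problem with optimal value $g_{\max}\geqslant0$, a feasible point is a *$C$-bound approximation solution* if its objective value is at least $Cg_{\max}$.

For general coefficients, He, Li and Zhang [8] obtained the bound $\Omega(n^{-(d-2)/2})$ for multilinear forms, and So [13] improved it by logarithmic factors. For nonnegative coefficients, the exponent was halved for even $d$ in [15], and for all $d$ by Bhattiprolu et al. [3]. Barak, Kelner and Steurer [2] gave a quasi-polynomial-time algorithm for nonnegative coefficients whose additive error is a small multiple of the norm of a matrix unfolding. Liu and Wu [12] showed that its running time is essentially optimal under the Exponential Time Hypothesis. Hopkins and Tiegel [10] approximated the $2\to4$ norm within $n^{1/8}$ and asked for better factors. Recently, it was shown in [5] that the spectral norm of $\mathscr S\otimes\overline{\mathscr S}$ is multiplicative in the complex tensor $\mathscr S$. This gives a two-factor formula for $\|\mathscr T\|_{\rm reg}$, but evaluating the formula still includes the NP-hard nonnegative case.

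In this paper, we show that (P3) and (P4) admit polynomial-time approximation solutions with an arbitrarily small exponent. Table 1 lists the bounds. Section 2 treats (P3) using only Kronecker products and symmetric eigenvalue decompositions. Section 3 rounds the output to a solution of (P4). The algorithms are of theoretical interest only, because the degree of their running time is very large.

**Table 1** Polynomial-time bounds for fixed $d$ and fixed $\varepsilon>0$

| problem | earlier bounds | bounds in this paper |
|---|---|---|
| (P3), any real tensor | | $n^{-\varepsilon}$ |
| (P4) | | $\Omega(n^{-\varepsilon})$ |
| $\max\Vert Ay\Vert_4^4$, any real $A$ with $n$ columns | $\Omega(n^{-1/2})$ [10] | $\Omega(n^{-\varepsilon})$ |
| (P1), nonnegative | $\Omega(n^{-(d-2)/4})$ [3,15] | $\Omega(n^{-\varepsilon})$ |
| (P2), nonnegative | $\min\{n,m\}^{-1/2}$ [15] | $\Omega(\max\{n,m\}^{-\varepsilon})$ |

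The last row is an improvement when $n$ and $m$ are polynomially related.

Several ingredients are known. Testing two copies of a tensor on identity matrices is the device behind the counterexamples to multiplicativity in [7,14,16]. Lemma 2.2 iterates the Cauchy–Schwarz step used for random tensors, for example in [9]. Lemma 2.3 is a subspace version of the passage to a spread subfamily, as in [1]. Updating one vector at a time is block improvement [4]. Lemma 3.1 makes constructive the multiplicativity arguments for nonnegative states [16] and separable operators [6]. The main new step is the proof of Theorem 2.1, which raises the spread of an unknown maximizer gradually while keeping a potential almost constant.

We use the following notation. For (P3) and (P4), $n\geqslant2$ is an upper bound on all dimensions, and the input data are rational. The Frobenius norm is $\|\cdot\|_F$, and $P_E$ is the orthogonal projector onto a subspace $E$. If $\mathscr R$ is a tensor on $E_1\times\cdots\times E_d$ with mode-$i$ unfolding $R_{(i)}$, its *$i$-th Gram operator* is $\rho_i=R_{(i)}R_{(i)}^{\rm T}$. It acts on $E_i$, is positive semidefinite, and has trace $\|\mathscr R\|_F^2$.

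## 2 Approximation solutions for (P3)

We begin with two lemmas on the subspaces that the algorithm generates.

**Lemma 2.1** *Let $\rho$ be positive semidefinite on $E\neq0$, with trace $W$. Then $E$ is an orthogonal sum of at most $1+\log_2\dim E$ nonzero subspaces $F$, each satisfying*

$$P_F\rho P_F\preceq\frac{2W}{\dim F}P_F.\tag{1}$$

*Proof* The $j$-th largest eigenvalue is at most $W/j$. Group the vectors of an orthonormal eigenbasis according to $2^{b}\leqslant j<2^{b+1}$, $b=0,1,\dots$. The $b$-th group spans a subspace of dimension at most $2^b$, and its eigenvalues are at most $W/2^b$. □

We call these subspaces *bands*. The spare factor 2 in (1) allows a rational computation. If $W=0$, take the single band $E$. Otherwise, diagonalize $\rho$ on $E$ with a small backward error, project the computed vectors onto $E$, and orthogonalize them exactly. This gives rational subspaces satisfying (1) in polynomial time. We never need the bands to be invariant under $\rho$. Fix one such procedure, and call the bands of $\rho_i$ the bands of mode $i$.

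For a subspace $F\subseteq E_1$, the *reflection* $\mathscr R^F$ is the tensor of order $d-1$ on the spaces $E_i\otimes E_i$, $i\geqslant2$, given by

$$\mathscr R^F(z_2\otimes z_2',\dots,z_d\otimes z_d')=\langle P_F\mathscr R(\cdot,z_2,\dots,z_d),\,P_F\mathscr R(\cdot,z_2',\dots,z_d')\rangle .$$

A tensor of order 0 is a scalar. The entries of $\mathscr R^F$ are those of $R_{(1)}^{\rm T}P_FR_{(1)}$, so

$$\|\mathscr R^F\|_F=\|P_F\rho_1P_F\|_F.\tag{2}$$

A *reflection sequence* $(F_1,\dots,F_d)$ of $\mathscr R$ is obtained as follows. Put $\mathscr R_1=\mathscr R$, let $F_i$ be a band of the first mode of $\mathscr R_i$, and put $\mathscr R_{i+1}=\mathscr R_i^{F_i}$. Thus $F_i\subseteq E_i^{\otimes k_i}$, where $k_i=2^{i-1}$.

We also need these notions for a product $\mathscr R=\mathscr R^{(1)}\otimes\cdots\otimes\mathscr R^{(N)}$. A *product band* is a tensor product of bands of the same mode, one from each factor. The product bands decompose that mode orthogonally. Gram operators multiply under Kronecker products, so every product band satisfies

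$$P_F\rho_iP_F\preceq\frac{2^N\|\mathscr R\|_F^2}{\dim F}P_F.\tag{3}$$

The reflection in a product band is the Kronecker product of the reflections of the factors. A *product reflection sequence* is the termwise tensor product of reflection sequences of the factors.

**Lemma 2.2** *Let $\mathscr R=\mathscr R^{(1)}\otimes\cdots\otimes\mathscr R^{(N)}$. Suppose that each decomposition used in forming the reflection sequences of the factors has at most $B$ bands. For any vectors $x_1,\dots,x_d$, there is a product reflection sequence such that*

$$|\mathscr R(x_1,\dots,x_d)|\leqslant(2B^2)^N\|\mathscr R\|_F\prod_{i=1}^d\left(\frac{\|P_{F_i}x_i^{\otimes k_i}\|}{(\dim F_i)^{1/4}}\right)^{1/k_i}.\tag{4}$$

*Proof* We use induction on $d$, the case $d=0$ being trivial. Split $x_1$ among the at most $B^N$ product bands of the first mode. By the Cauchy–Schwarz inequality, one of them, say $F_1$, satisfies

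$$|\mathscr R(x_1,\dots,x_d)|\leqslant B^N\|P_{F_1}x_1\|\ \mathscr R^{F_1}(x_2^{\otimes2},\dots,x_d^{\otimes2})^{1/2}.$$

By (2) and (3),

$$\|\mathscr R^{F_1}\|_F\leqslant2^N\|\mathscr R\|_F^2(\dim F_1)^{-1/2}.$$

Apply the induction hypothesis to $\mathscr R^{F_1}$. The resulting constant is $B^N(2B^2\cdot2)^{N/2}=(2B^2)^N$. □

We can now state the algorithm. Put $\kappa=2^{d-1}$ and $K_t=\kappa^t$.

**Algorithm 2.1**

**Step 0** Input a nonzero real tensor $\mathscr T$ and an integer $L$. Set $\mathcal F_i^0=\{\mathbb R^{n_i}\}$ for $i=1,\dots,d$.

**Step 1** For $t=0,\dots,L-1$, do the following. For each tuple $E=(E_1,\dots,E_d)\in\mathcal F_1^t\times\cdots\times\mathcal F_d^t$, let $\mathscr R_E$ be the restriction of $\mathscr T^{\otimes K_t}$ to $E_1\times\cdots\times E_d$. For each $i$, put into $\mathcal F_i^{t+1}$

- the subspace $E_i^{\otimes\kappa}$;
- the subspace $F^{\otimes\kappa}$, for every band $F$ of mode $i$ of $\mathscr R_E$;
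- the subspace $F_i^{\otimes\kappa/k_i}$, for every reflection sequence $(F_1,\dots,F_d)$ of $\mathscr R_E$.

**Step 2** Choose $E\in\mathcal F_1^L\times\cdots\times\mathcal F_d^L$ maximizing

$$\Lambda(E)=\frac{\|\mathscr R_E\|_F^2}{\prod_i(\dim E_i)^{1/2}}.$$

Output $K=2K_L$ and the matrices $X_i=P_{E_i}/\sqrt{\dim E_i}$, regarded as unit vectors in $(\mathbb R^{n_i})^{\otimes K}$.

Expanding the projectors in orthonormal bases gives $\mathscr T^{\otimes K}(X_1,\dots,X_d)=\Lambda(E)$. Hence the output is feasible for (P3), with value $U=\Lambda(E)^{1/K}>0$. Taking $\kappa$-th powers of all the $E_i$ raises $\Lambda$ to the power $\kappa$. Therefore

$$\Lambda(E)\leqslant U^{2K_t}\quad\text{for all } t\leqslant L\text{ and } E\in\mathcal F_1^t\times\cdots\times\mathcal F_d^t.\tag{5}$$

For the analysis, let Step 1 define the finite families $\mathcal F_i^t$ for all $t\geqslant0$, and fix $N\geqslant1$. An *admissible subspace* of level $t$ in mode $i$ is a product $E^{(1)}\otimes\cdots\otimes E^{(N)}$ of members of $\mathcal F_i^t$.

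To *lift* a vector, subspace or tensor by one level is to take its $\kappa$-th power and group together the $\kappa$ copies of each of its $N$ positions. The grouping is the same in every mode, so $\mathscr T^{\otimes NK_t}$ lifts to $\mathscr T^{\otimes NK_{t+1}}$. Lifts of admissible subspaces are admissible. We denote a lift to the appropriate level by an arrow, and write

$$[z]_t=\frac{\log z}{NK_t\log n}.$$

For $E$ admissible of level $t$, put $h(E)=[\dim E]_t\in[0,1]$. An admissible $G$ of level $t+\ell$, $\ell\geqslant0$, with $G\subseteq E^\uparrow$ is a *descendant of $E$ of depth $\ell$*. For a unit vector $x\in E$, put

$$\omega(x,G)=\big[\|P_Gx^\uparrow\|^2\big]_{t+\ell}\in[-\infty,0].$$

Both $h$ and $\omega$ are unchanged by lifting. We say that $x$ is *$(\tau,\gamma)$-spread in $E$* if every descendant $G$, of any depth $\ell$, satisfies

$$\omega(x,G)\leqslant-\tau\,(h(E)-h(G))+\gamma\ell.\tag{6}$$

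Every unit vector is $(0,0)$-spread.

**Lemma 2.3** *Let $\xi$ be a unit vector in an admissible subspace $F$, and let $0\leqslant\tau\leqslant1/2$ and $\gamma>0$. There is a descendant $G$ of $F$, of depth $\ell\leqslant1/(2\gamma)$, such that*

$$\omega(\xi,G)\geqslant-\tau\,(h(F)-h(G))+\gamma\ell\tag{7}$$

*and $x=P_G\xi^\uparrow/\|P_G\xi^\uparrow\|$ is $(\tau,\gamma)$-spread in $G$.*

*Proof* Give a descendant $G$ of depth $\ell$ the score

$$\omega(\xi,G)+\tau(h(F)-h(G))-\gamma\ell .$$

The subspace $F$ has score 0, and descendants of depth greater than $1/(2\gamma)$ have negative score. Only finitely many descendants remain, so some $G$ has maximal score. Its score is nonnegative, which is (7).

If $G'$ is a descendant of $G$, then $\omega(\xi,G')=\omega(\xi,G)+\omega(x,G')$. Comparing the scores of $G'$ and $G$ gives (6) for $x$. □

We now prove the main result.

**Theorem 2.1** *For every $d\geqslant2$ and $0<\varepsilon\leqslant1$, there is $L=2^{O(d^2/\varepsilon)}$, independent of $n$, such that Algorithm 2.1 returns an $n^{-\varepsilon}$-bound approximation solution of* (P3) *for every nonzero real tensor of order $d$. That is,*

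$$n^{-\varepsilon}\|\mathscr T\|_{\rm reg}\leqslant U\leqslant\|\mathscr T\|_{\rm reg}.$$

*For fixed $d$ and $\varepsilon$, the algorithm runs in deterministic polynomial time.*

*Proof* We first choose the parameters. Put

$$q=\lceil d/\varepsilon\rceil,\qquad J=dq,\qquad \tau_p=\frac p{2q}\ \ (0\leqslant p\leqslant q),\qquad \gamma_j=\frac{\varepsilon\,2^{j-J}}{4d}\ \ (1\leqslant j\leqslant J).$$

Every decomposition in round $t$ of Step 1 has at most $B_t=1+\kappa K_t\log_2n$ bands. Since $B_t\leqslant2\kappa K_tn$ and $n\geqslant2$,

$$[(2B_t^2)^N]_t\leqslant\frac{5+2d(t+1)}{\kappa^t}.$$

Choose $t_0=O(\log(d/\varepsilon))$ so that the right side is at most $\beta:=\varepsilon/(4J+4)$ for all $t\geqslant t_0$. Let

$$L=t_0+J+\lceil 2^{J+1}d/\varepsilon\rceil .$$

There are $L$ rounds. Each family has at most $(1+\log n)^{O(1)}$ members, with a constant depending on $d$ and $\varepsilon$, and all arrays have $n^{O(dK_L)}$ entries. Each round increases bit lengths at most polynomially. This proves the assertion on the running time.

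It remains to show that $\|\mathscr T^{\otimes N}\|^{1/N}\leqslant n^\varepsilon U$ for each $N$. A *configuration* of level $t$ consists of admissible subspaces $E_i$ and unit vectors $x_i\in E_i$ with $\mathscr R(x_1,\dots,x_d)\neq0$. Here $\mathscr R$ is the restriction of $\mathscr T^{\otimes NK_t}$ to $E_1\times\cdots\times E_d$. Define

$$v=[\mathscr R(x_1,\dots,x_d)^2]_t,\qquad w=[\|\mathscr R\|_F^2]_t,\qquad\lambda=w-\frac12\sum_ih(E_i).$$

These numbers are unchanged by lifting. Applying (5) to each of the $N$ factors gives

$$\lambda\leqslant u:=\frac{2\log U}{\log n}\qquad\text{whenever } t\leqslant L.\tag{8}$$

Start with the full spaces and a maximizer for $\mathscr T^{\otimes N}$, lifted to level $t_0$. The initial value of $v$ is

$$v_0=\frac{2\log\|\mathscr T^{\otimes N}\|^{1/N}}{\log n},$$

so we must prove $v_0\leqslant u+2\varepsilon$.

We perform $J$ steps, arranged in $q$ sweeps through the modes. Step $j=(p-1)d+i$ belongs to sweep $p$. It replaces $(E_i,x_i)$ by a pair in which the vector is $(\tau_p,\gamma_j)$-spread, and it only lifts the other modes. Let $t_j$ be the level after step $j$.

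*One step.* Consider step $j$, and let $t=t_{j-1}$. Split $x_i$ among the product bands of mode $i$ of $\mathscr R$. For one of them, $F$, we have

$$|\mathscr R(x_1,\dots,x_d)|\leqslant B_t^N\|P_Fx_i\|\,\|\xi\|,\qquad \xi=P_F\mathscr R(x_1,\dots,x_{i-1},\cdot,x_{i+1},\dots,x_d).$$

In particular, $\xi\neq0$. By Step 1 of the algorithm, the lift $F^\uparrow$ to level $t+1$ is admissible. Put $a_j=h(E_i)-h(F^\uparrow)\geqslant0$.

If $j>d$, then $x_i$ is a lift of the $(\tau_{p-1},\gamma_{j-d})$-spread vector created at level $t_{j-d}$. Hence

$$\omega(x_i,F^\uparrow)\leqslant-\tau_{p-1}a_j+e_j,\qquad e_j:=\gamma_{j-d}(t_{j-1}+1-t_{j-d}).$$

For $j\leqslant d$ the same inequality holds with $e_j=0$, because $\tau_0=0$. In both cases,

$$[\|\xi\|^2]_t\geqslant v+\tau_{p-1}a_j-e_j-\beta.\tag{9}$$

Apply Lemma 2.3 to $(\xi/\|\xi\|)^\uparrow\in F^\uparrow$ with parameters $(\tau_p,\gamma_j)$. It gives a descendant $G$ of depth $\ell_j\leqslant1/(2\gamma_j)$ and a spread unit vector in $G$. Take these as the new pair in mode $i$, and lift the other modes to level $t_j=t_{j-1}+1+\ell_j$. Put $b_j=h(F^\uparrow)-h(G)\geqslant0$, and mark the new quantities with primes.

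The new value of the multilinear form is $\|P_G\xi^\uparrow\|$. By (7) and (9),

$$v'\geqslant v+\tau_{p-1}a_j-\tau_pb_j+\gamma_j\ell_j-e_j-\beta.\tag{10}$$

Let $k=\kappa^{1+\ell_j}$. Since $G$ lies in the $k$-th power of $F$, inequality (3) gives

$$\|\mathscr R'\|_F^2=\operatorname{tr}(P_G\,\rho_i^{\otimes k})\leqslant\dim G\left(\frac{2^N\|\mathscr R\|_F^2}{\dim F}\right)^k.$$

Thus $w'\leqslant w-b_j+\beta$. The number $h(E_i)$ has decreased by $a_j+b_j$, so

$$\lambda'\leqslant\lambda+\frac{a_j-b_j}2+\beta.\tag{11}$$

When we combine (10) and (11), the terms in $a_j$ cancel:

$$v'-2\tau_{p-1}\lambda'\geqslant v-2\tau_{p-1}\lambda-\frac{b_j}{2q}+\gamma_j\ell_j-e_j-2\beta.\tag{12}$$

*Summing the steps.* We have $\sum_j\ell_j\leqslant\sum_j1/(2\gamma_j)\leqslant2^{J+1}d/\varepsilon$. Hence $t_J\leqslant L$, and (8) applies to every configuration constructed. At the end of sweep $p$ it gives

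$$v-2\tau_p\lambda\geqslant v-2\tau_{p-1}\lambda-\frac uq.\tag{13}$$

Each $h(E_i)$ is nonincreasing and stays in $[0,1]$, so $\sum_jb_j\leqslant d$. Add (12) over all steps and (13) over all sweeps. Since $\tau_0=0$ and $\tau_q=1/2$, the final configuration satisfies

$$v-\lambda\geqslant v_0-u-\frac d{2q}+\sum_{j=1}^J\gamma_j\ell_j-\sum_{j=1}^Je_j-2J\beta.\tag{14}$$

*The final configuration.* Apply Lemma 2.2 to the final tensor and vectors. Let $H_i$ be the $(\kappa/k_i)$-th power of the subspace $F_i$ in (4), with its positions grouped as in a lift. By Step 1 of the algorithm, $H_i$ is admissible of level $t_J+1$, and it is a descendant of $E_i$. Squaring (4) gives

$$v\leqslant2\beta+w+\sum_{i=1}^d\Big(\omega(x_i,H_i)-\frac12h(H_i)\Big).$$

The vector $x_i$ is a lift of the $(1/2,\gamma_{J-d+i})$-spread vector created in the last sweep. Therefore

$$\omega(x_i,H_i)-\frac12h(H_i)\leqslant-\frac12h(E_i)+e_{J+i},\qquad e_{J+i}:=\gamma_{J-d+i}(t_J+1-t_{J-d+i}).$$

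It follows that

$$v-\lambda\leqslant2\beta+\sum_{i=1}^de_{J+i}.\tag{15}$$

*The errors.* For $1\leqslant l\leqslant J$, the definitions give

$$e_{l+d}\leqslant\gamma_l\Big(d+\sum_{l<j\leqslant J}\ell_j\Big).$$

Since $\sum_{l<j}\gamma_l\leqslant\gamma_j$ and $\sum_l\gamma_l\leqslant\varepsilon/(2d)$,

$$\sum_{j=1}^{J+d}e_j\leqslant\frac\varepsilon2+\sum_{j=1}^J\gamma_j\ell_j.\tag{16}$$

Combining (14)–(16), we obtain

$$v_0\leqslant u+\frac d{2q}+\frac\varepsilon2+2(J+1)\beta\leqslant u+\frac{3\varepsilon}2.$$

This holds for every $N$, which proves the theorem. □

The next consequence is the only place where we use [5]. Write $\|\cdot\|_{\mathbb C}$ for the spectral norm over complex unit vectors. The result of [5] is that $\mathscr S\mapsto\|\mathscr S\otimes\overline{\mathscr S}\|_{\mathbb C}$ is multiplicative under Kronecker products of complex tensors of the same order.

**Corollary 2.1** *For fixed $d$ and $\varepsilon>0$, the number $\|\mathscr S\otimes\overline{\mathscr S}\|_{\mathbb C}$ can be approximated within a factor $n^\varepsilon$ in deterministic polynomial time, for every complex tensor $\mathscr S$ of order $d$ with dimensions at most $n$.*

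*Proof* The modes of $\mathscr S\otimes\overline{\mathscr S}$ are spaces of square matrices. The Hermitian matrices $\frac{1+\mathrm i}2e_ae_b^{\rm T}+\frac{1-\mathrm i}2e_be_a^{\rm T}$, where the $e_a$ are the coordinate vectors, form an orthonormal basis of each mode. In these bases, $\mathscr S\otimes\overline{\mathscr S}$ becomes a real tensor $\mathscr T$ with dimensions at most $n^2$.

Splitting vectors into real and imaginary parts gives

$$\|\mathscr T^{\otimes N}\|\leqslant\|\mathscr T^{\otimes N}\|_{\mathbb C}\leqslant2^{d/2}\|\mathscr T^{\otimes N}\|.$$

By multiplicativity, $\|\mathscr T\|_{\rm reg}=\|\mathscr S\otimes\overline{\mathscr S}\|_{\mathbb C}$. Apply Theorem 2.1 with $\varepsilon/2$. □

## 3 Approximation solutions for (P4)

In this section, we convert the output of Algorithm 2.1 into a solution with a single factor. Associate with (P4) the tensor of order $d=r+2s$ given by

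$$\mathscr T(z_1,\dots,z_r,w_1,w_1',\dots,w_s,w_s')=\sum_{k=1}^M\prod_{i=1}^r\langle u_{ki},z_i\rangle\prod_{j=1}^s\langle w_j,Q_{kj}w_j'\rangle.\tag{17}$$

The optimal value of (P4) satisfies $0\leqslant f_{\max}\leqslant\|\mathscr T\|$.

For $\mathbf k=(k_1,\dots,k_N)\in\{1,\dots,M\}^N$, put $u_{\mathbf ki}=u_{k_1i}\otimes\cdots\otimes u_{k_Ni}$, and define $Q_{\mathbf kj}$ in the same way. Let

$$g_N(Z,S)=\sum_{\mathbf k}\prod_{i=1}^r\langle u_{\mathbf ki},Z_i\rangle\prod_{j=1}^s\operatorname{tr}(Q_{\mathbf kj}S_j).$$

We call $(Z,S)$ *feasible for $g_N$* if the $Z_i$ are nonnegative unit vectors and the $S_j$ are positive semidefinite with trace 1.

**Lemma 3.1** *From a feasible point of $g_N$ with value $V>0$, one can compute a feasible point of $g_1$ with value at least $V^{1/N}$. For fixed $N$ and $d$, this takes polynomially many operations.*

*Proof* The case $N=1$ is trivial. For $N>1$, write $Z_i=\sum_le_l\otimes Z_{il}$, and let $z_i$ be the unit vector with entries $\|Z_{il}\|$. Let $\sigma_j$ be the partial trace of $S_j$ over the last $N-1$ factors. Then $(z,\sigma)$ is feasible for $g_1$.

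For $1\leqslant k\leqslant M$, define

$$Z_i^{(k)}=\sum_l(u_{ki})_lZ_{il},\qquad S_j^{(k)}=\operatorname{tr}_1\big((Q_{kj}^{1/2}\otimes I)S_j(Q_{kj}^{1/2}\otimes I)\big),$$

where $\operatorname{tr}_1$ is the partial trace over the first factor. These vectors are nonnegative, these matrices are positive semidefinite, and

$$\|Z_i^{(k)}\|\leqslant\langle u_{ki},z_i\rangle,\qquad\operatorname{tr}S_j^{(k)}=\operatorname{tr}(Q_{kj}\sigma_j).$$

Discard each $k$ for which one of these objects vanishes, and normalize the rest. This gives feasible points of $g_{N-1}$. If $V'$ is the largest of their values, then

$$V=\sum_kg_{N-1}(Z^{(k)},S^{(k)})\leqslant g_1(z,\sigma)\,V'.$$

Continue from a point of value $V'$. We obtain $N$ feasible points of $g_1$ whose values have product at least $V$, and we return the best one. □

The next lemma merges the vectors that stand for the same variable $y^b$.

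**Lemma 3.2** *For every $p\geqslant1$, there is $c(p)>0$ with the following property. Given unit vectors $w_1,\dots,w_p$, put $y_\nu=\sum_{j=1}^p\nu^{j-1}w_j$ for $\nu=1,\dots,p^2$. Then, for all positive semidefinite $Q_1,\dots,Q_p$,*

$$\sum_{\nu=1}^{p^2}\prod_{j=1}^p\langle y_\nu,Q_jy_\nu\rangle\geqslant c(p)\prod_{j=1}^p\langle w_j,Q_jw_j\rangle .$$

*Proof* Let $v_\nu=(1,\nu,\dots,\nu^{p-1})^{\rm T}$. Any $p$ of these vectors are linearly independent, so a nonzero positive semidefinite form vanishes on at most $p-1$ of them. As $p(p-1)<p^2$, the function

$$(G_1,\dots,G_p)\mapsto\sum_\nu\prod_jv_\nu^{\rm T}G_jv_\nu$$

is positive on the compact set of $p$-tuples of positive semidefinite $p\times p$ matrices of trace 1. Let $c(p)$ be its minimum.

Now take $G_j=(\langle w_a,Q_jw_b\rangle)_{a,b}$. Then $v_\nu^{\rm T}G_jv_\nu=\langle y_\nu,Q_jy_\nu\rangle$ and $\operatorname{tr}G_j\geqslant\langle w_j,Q_jw_j\rangle$. The result follows by homogeneity. □

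**Algorithm 3.1**

**Step 0** Input an instance of (P4) and $\varepsilon$. Form the tensor $\mathscr T$ in (17). If $\mathscr T=0$, return any feasible point.

**Step 1** Run Algorithm 2.1 with $L$ as in Theorem 2.1. Denote the output vectors by $X_1,\dots,X_r,Y_1,Y_1',\dots,Y_s,Y_s'$. Let $Z_i$ be the entrywise absolute value of $X_i$, and let $S_j=\frac12(Y_jY_j^{\rm T}+Y_j'Y_j'^{\rm T})$.

**Step 2** Apply Lemma 3.1 to $(Z,S)$, obtaining $(z,\sigma)$. For $j=1,\dots,s$ in turn, replace $\sigma_j$ by $w_jw_j^{\rm T}$, where $w_j$ is the member of an orthonormal eigenbasis of $\sigma_j$ that gives the largest value of $g_1$.

**Step 3** For each variable $x^l$, take the normalized sum of the $z_i$ with $\alpha(i)=l$. For each variable $y^l$, form the candidates of Lemma 3.2 from the $w_j$ with $\pi(j)=l$, discard those that are zero, and normalize the others. Output the best combination of candidates.

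**Theorem 3.1** *For every $d\geqslant2$, there is $c_d>0$ such that, for each fixed $0<\varepsilon\leqslant1$, Algorithm 3.1 returns a $c_dn^{-\varepsilon}$-bound approximation solution of any degree-$d$ instance of* (P4) *in deterministic polynomial time.*

*Proof* For $u\geqslant0$ and $Q\succeq0$, we have

$$|\langle u,X_i\rangle|\leqslant\langle u,Z_i\rangle,\qquad|\langle Y_j,QY_j'\rangle|\leqslant\operatorname{tr}(QS_j).$$

Hence $g_K(Z,S)\geqslant U^K$. By Lemma 3.1 and Theorem 2.1,

$$g_1(z,\sigma)\geqslant U\geqslant n^{-\varepsilon}\|\mathscr T\|\geqslant n^{-\varepsilon}f_{\max}.$$

Since $g_1$ is linear in each $\sigma_j$, the replacements in Step 2 do not decrease its value.

In Step 3, nonnegativity gives $\langle u_{ki},x^{\alpha(i)}\rangle\geqslant\langle u_{ki},z_i\rangle/d$ for all $k$ and $i$. Apply Lemma 3.2 to each term $k$ and each variable $y^l$. All terms are nonnegative, so the sum of $f$ over all combinations of unnormalized candidates is at least $c_d'U$, where $c_d'>0$ depends only on $d$. The number of combinations and the norms of the candidates are also bounded in terms of $d$. The best normalized combination therefore has value at least $c_dU$.

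Steps 2 and 3 take polynomially many operations. Computing their square roots and eigenvectors to polynomially many bits changes only the constant $c_d$. □

**Corollary 3.1** *Fix $\varepsilon>0$ and an integer $s\geqslant2$. For any real matrix $A$ with $n$ columns, one can find in deterministic polynomial time a unit vector $y$ with*

$$\|Ay\|_{2s}\geqslant\Omega(n^{-\varepsilon})\max_{\|z\|=1}\|Az\|_{2s}.$$

*Proof* In (P4), take $r=0$, one variable $y$, and $Q_{kj}=a_ka_k^{\rm T}$, where $a_k^{\rm T}$ is the $k$-th row of $A$. □

The last two rows of Table 1 follow from Theorem 3.1 with $s=0$, by writing each monomial as a product of nonnegative linear forms.

These results have three limitations. For a general real tensor, Theorem 2.1 gives a solution for a Kronecker power and not for the tensor itself; the rounding needs the representation (17). For (P2), our bound involves the larger dimension, whereas the bound of [15] involves the smaller one. Finally, $\varepsilon$ must be fixed, so we do not settle whether nonnegative (P1) and (P2) admit an approximation scheme in quasi-polynomial time.
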